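# Sharp Variance Bounds of Cross-Validation with Kernel Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel selection by cross-validation (CV) over-fits when the CV estimate has high variance. Liu and Liao proposed to control this variance by kernel stability, the change in the kernel matrix caused by removing one example. We determine how much control this quantity gives. First we replace its worst-case value by its root mean square under the data distribution. Then we bound the variance of $k$-fold CV for kernel ridge regression, the least squares support vector machine, and the support vector machine with unregularized offset. Finally we prove lower bounds. For the two squared-loss machines, the bounds match up to constants for every number of folds, and are quadratic in the stability until they saturate. For the support vector machine with fixed cost parameter, kernel bounded by one, and fixed $k$, the worst-case variance at stability $\beta\ge1$ has exact order $\min\{\sqrt{\beta/n},\,n^{-1/3}\}$.

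## 1 Introduction

Kernel ridge regression (KRR), the least squares support vector machine (LSSVM) and the support vector machine (SVM) all require a kernel, which is usually chosen by CV. The choice is reliable only if the fluctuations of the CV estimate are smaller than the differences between the candidates.

Liu and Liao [11] stated bounds on the variance of CV for these three machines in terms of a kernel stability $\beta$. Let $m$ be the training size, $\lambda$ the regularization parameter, $\kappa$ a bound on the kernel and $M$ a bound on the labels. Their bound for KRR is

$$8M^4\,\frac{\kappa^2}{\lambda^2}\Big(1+\frac{\kappa}{\lambda}\Big)^2\Big(\frac{\beta}{\lambda m}\Big)^2 .$$

We show that, as long as $\kappa/(\lambda m)$ is bounded, the worst-case variance has exact order

$$M^4\Big(\frac1n+\min\Big\{\Big(\frac{\beta}{\lambda m}\Big)^2,\ \frac{\kappa}{\lambda m}\Big\}\Big).$$

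For small $\lambda$ this removes a factor $(\kappa/\lambda)^4$. It also restores a sampling term $1/n$ that cannot be omitted, and it requires stability only in mean square. For SVM we find a different law, with a square-root dependence on the stability. None of the bounds involves logarithms, dimensions or spectral assumptions.

Sections 2 and 3 review earlier work and fix notation. Section 4 states the upper and lower bounds, Section 5 applies them to kernel selection, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Kale et al. [9] and Kumar et al. [10] related the covariance between folds to the stability of the algorithm; see also Bayle et al. [1]. Our Lemma 1 is a block form of their argument. Zou et al. [18] and Pintelas [15] obtained sharp results in proportional high dimensions, under assumptions on the design or the curvature. These results center CV at the random risk of the fitted models. The same centering at a random risk is used in the sharp generalization bounds for uniformly stable algorithms [8, 13]. The variance studied in [11] and here also contains the fluctuation of that risk. O'Connell and Speiser [14] study this total variance through the Hoeffding decomposition.

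For kernel machines, Zhang [17] derived variance bounds for leave-one-out errors from the stability of the fitted function. When $\lambda\le\kappa$, the moment bounds of Celisse and Guedj [7] give the order $M^4(\kappa/\lambda)^6/n$ for leave-one-out ridge regression. Uniform stability [3] with the Efron–Stein inequality gives $M^4(\kappa/\lambda)^4/n$ for KRR and $(\kappa/\lambda)^2/n$ for SVM without offset. For fixed $k$ our bounds are at most linear in $\kappa/\lambda$, and they improve further with the stability of the kernel. We know of no earlier matching bounds in terms of kernel stability.

Three further ideas are borrowed. Campi and Garatti [4, 5] showed that the probability of violating the margin is close to the fraction of active training constraints. The count estimate in our Lemma 7 is of this kind. Nachum et al. [12] identified the rate $\sqrt k/n$ for the majority rule, which gives one term of our SVM lower bound. Controlling a quantity by a difference quotient of an optimal value is a standard device in statistical mechanics [16].

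## 3 Preliminaries and Notations

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$, $n\ge8$, be drawn i.i.d. from $P$. We assume $|y|\le M$ and $K(x,x)\le\kappa$, with $y\in\{\pm1\}$ for SVM. The kernel is measurable and its reproducing kernel Hilbert space $\mathcal H_K$, with norm $\|\cdot\|$, is separable.

The sample is split, independently of the data, into $k\ge2$ folds $S_1,\dots,S_k$ of size $s=n/k$. Put $m=n-s\ge n/2$ and $\rho=\lambda m$. A predictor is a pair $g=(f,b)\in\mathcal H_K\times\mathbb R$, with $g(x)=f(x)+b$. For a sample $T$ of any size, $h_T=(f_T,b_T)$ minimizes

$$F_T(g)=\sum_{z\in T}\ell(g,z)+\rho\|f\|^2 .$$

For $|T|=m$ these are the algorithms of [11]:

- KRR uses $\ell(g,z)=(y-g(x))^2$ and $b=0$.
- LSSVM uses the same loss with $b$ free.
- SVM uses $\ell(g,z)=(1-yg(x))_+$ with $b$ free. If several offsets are optimal, we take the one of least absolute value.

We write $P\psi=\mathbb E_z\psi(z)$, and $P_T\psi$ for the average of $\psi$ over $T$. The risk is $R(g)=P\ell(g)$, and the $k$-fold estimate is

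$$\mathrm{CV}=\frac1n\sum_{a=1}^k\sum_{z\in S_a}\ell(h_{S\setminus S_a},z).$$

Throughout,

$$\theta=\frac{\kappa}{\lambda m}\le\theta_0,$$

where $\theta_0$ is an arbitrary fixed number. This includes an SVM with fixed cost parameter $1/(2\rho)$. The constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $\theta_0$ and, in moment bounds, on the order of the moment.

## 4 Variance Bounds of Cross-Validation

### 4.1 Kernel Stability

Let $\boldsymbol K$ be the kernel matrix of $T$, and let $\boldsymbol K^i$ be that matrix with row and column $i$ set to zero. The empirical kernel stability of [11] is

$$\hat\beta(T)=\max_i\|\boldsymbol K-\boldsymbol K^i\|_2 .$$

Applying $\boldsymbol K-\boldsymbol K^i$ to $e_i$, and comparing with the Frobenius norm, gives

$$\max_i\|\boldsymbol Ke_i\|\le\hat\beta\le\sqrt2\max_i\|\boldsymbol Ke_i\|.\tag{1}$$

The theorems of [11] use the supremum of $\hat\beta$ over all samples of size $m$. Since points may be repeated, this supremum is of order $\sqrt m\,\sup_xK(x,x)$ for every kernel. In particular, it does not distinguish Gaussian kernels of different widths. We use a smaller quantity.

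**Definition 1 (Mean-square kernel stability).** *The pair $(K,P)$ has mean-square kernel stability $\beta>0$ if $\mathbb E_{T\sim P^m}\hat\beta(T)^2\le\beta^2$. We write*

$$B=\frac{\beta}{\lambda m}.$$

A kernel with stability $\beta$ in the sense of [11] satisfies this definition for every $P$.

### 4.2 Upper Bounds via Kernel Stability

**Kernel Ridge Regression.**

**Theorem 1.** *If $(K,P)$ has mean-square kernel stability $\beta$, then for KRR and every $k$,*

$$\operatorname{var}(\mathrm{CV})\lesssim M^4\Big(\frac1n+\min\{B^2,\theta\}\Big).$$

*Proof.* See Appendix A.

The stability of the kernel therefore improves the bound when $\beta^2<\kappa\lambda m$.

**Least Squares Support Vector Machine.**

**Theorem 2.** *If $(K,P)$ has mean-square kernel stability $\beta$, then for LSSVM and every $k$,*

$$\operatorname{var}(\mathrm{CV})\lesssim M^4\Big(\frac1n+\min\{B^2,\theta\}\Big).$$

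*Proof.* See Appendix B.

Under the squared loss, the unregularized offset changes only the constant.

**Support Vector Machine.** Definition 1 remains true when $\beta$ is increased, so we may always take $\beta\ge\lambda m$.

**Theorem 3.** *If $(K,P)$ has mean-square kernel stability $\beta\ge\lambda m$, then for SVM and every $k$,*

$$\operatorname{var}(\mathrm{CV})\lesssim\frac{\sqrt k}{n}+\min\Big\{\theta,\ \sqrt{\frac Bn},\ \Big(\frac\theta n\Big)^{1/3}\Big\}+\theta\sqrt{\frac kn}.$$

*Proof.* See Appendix C.

The last term is absorbed by the second whenever

$$\theta^2k\lesssim\min\{B,(\theta^2n)^{1/3}\}.\tag{2}$$

This holds for bounded $k$. It also holds for all $k$, including leave-one-out, if $\theta\le n^{-1/2}$.

### 4.3 Lower Bounds

Fix $n,k,\lambda,\kappa,M,\beta$. Let $\mathcal V$ be the supremum of $\operatorname{var}(\mathrm{CV})$ over all pairs $(K,P)$ that satisfy the assumptions of Section 3 and Definition 1.

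**Theorem 4.** *For KRR and LSSVM,*

$$\mathcal V\gtrsim M^4\Big(\frac1n+\min\{B^2,\theta\}\Big).$$

*For SVM with $\beta\ge\lambda m$,*

$$\mathcal V\gtrsim\frac{\sqrt k}{n}+\min\Big\{\theta,\ \sqrt{\frac Bn},\ \Big(\frac\theta n\Big)^{1/3}\Big\}.$$

*Proof.* See Appendix D.

Thus Theorems 1 and 2 are optimal for every $k$, and Theorem 3 is optimal under (2).

The two losses behave very differently. Take $\kappa=1$, $\lambda m\asymp1$, $\beta\ge1$ and $k$ fixed. For KRR and LSSVM the worst-case variance does not tend to zero, even if $\beta$ is bounded. For SVM it has order $\min\{\sqrt{\beta/n},n^{-1/3}\}$.

*Remark 1.* The bounds printed in [11] lack a sampling term and cannot hold for all $\lambda$. Their KRR and LSSVM bounds vanish as $\lambda\to\infty$, while the variance in general does not; for KRR it tends to $\operatorname{var}(y^2)/n$. Their SVM bound vanishes as $\lambda\to0$, while SVM on identical inputs is the majority rule for every $\lambda$. The sampling term is lost in equation (6) of [11], which equates the hold-out variance with the loss stability. We do not use those bounds.

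## 5 Kernel Selection Criterion

Let $\mathcal K$ be a finite set of kernels. Let $\bar R(K)=\mathbb E\,\mathrm{CV}(K)$ be the expected risk at training size $m$, and let $\sigma_K^2$ be the applicable bound from Section 4.2, including its constant.

**Corollary 1.** *Let $\hat K$ minimize $\mathrm{CV}(K)+\sigma_K\sqrt{|\mathcal K|/\delta}$ over $\mathcal K$. With probability at least $1-\delta$,*

$$\bar R(\hat K)\le\min_{K\in\mathcal K}\Big\{\bar R(K)+2\sigma_K\sqrt{|\mathcal K|/\delta}\Big\}.$$

*Proof.* By Chebyshev's inequality and a union bound, with this probability $|\mathrm{CV}(K)-\bar R(K)|\le\sigma_K\sqrt{|\mathcal K|/\delta}$ for all $K$. Apply this to $\hat K$ and to its competitor. ∎

For the squared loss, the kernel-dependent part of $\sigma_K$ has order $M^2\min\{\beta/(\lambda m),\sqrt\theta\}$. This is the linear penalty of [11], with a trade-off parameter proportional to $M^2/\lambda$ and a cap. For SVM, the corresponding part is a capped multiple of $\beta^{1/4}$.

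The statistic $\hat\beta^2$ is unbiased for the least admissible $\beta^2$, and the closed form in [11] computes it in $O(n^2)$ time. Corollary 1 does not account for the error of this substitution.

## 6 Conclusion

For bounded $\kappa/(\lambda m)$, we have determined the worst-case variance of CV at a given kernel stability, up to constants. For KRR and LSSVM this holds for every stability and every number of folds. For SVM it holds when $\beta\ge\lambda m$ and (2) is satisfied, which includes 5-fold and 10-fold CV. Outside that range Theorem 3 still gives an upper bound, but we have not proved it optimal.

## Appendix A: Proof of Theorem 1

Unless stated otherwise, $T\sim P^m$ and $z$ is an independent point. We use two forms of the Efron–Stein inequality [2]:

$$\operatorname{var}Y\le\sum_i\mathbb E(Y-Y_i)^2,\qquad \operatorname{var}Y\le\sum_i\mathbb E(Y^{(i)}-Y)_+^2 .$$

Here $Y_i$ is any function of the points other than $z_i$, and $Y^{(i)}$ is $Y$ with $z_i$ resampled.

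**Lemma 1 (after [9, 10]).** *Let $1\le j\le s$. Obtain $T'$ from $T$ either by deleting $j$ points or by resampling them, and put $D_j=\mathbb E\operatorname{var}_z\big(\ell(h_T,z)-\ell(h_{T'},z)\big)$. Then*

$$\operatorname{var}(\mathrm{CV})\le2\operatorname{var}R(h_T)+\frac2n\,\mathbb E\,\ell(h_T,z)^2+\frac{2D_j}{j}.$$

*Proof.* For $z_i\in S_a$ let $\xi_i=\ell(h_{S\setminus S_a},z_i)-R(h_{S\setminus S_a})$. Then CV equals $n^{-1}\sum_i\xi_i$ plus the average of the $k$ risks. That average has variance at most $\operatorname{var}R(h_T)$.

The $\xi_i$ are centered, satisfy $\mathbb E\xi_i^2\le\mathbb E\ell(h_T,z)^2$, and are uncorrelated within a fold. By symmetry, all pairs from different folds have the same covariance $\mu$. It remains to show $\mu\le D_j/j$.

Take sets $I,I'$ of $j$ indices in two different folds, and let $U,U'$ be the corresponding sums of the $\xi_i$. Write $\mathbb E_I$ for integration over the points indexed by $I$. Since $\mathbb E_IU=\mathbb E_{I'}U'=0$,

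$$j^2\mu=\mathbb E\,(U-\mathbb E_{I'}U)(U'-\mathbb E_IU')\le\mathbb E(U-\mathbb E_{I'}U)^2\le\mathbb E(U-\tilde U)^2 .$$

Here $\tilde U$ is $U$ computed with the points of $I'$ deleted or resampled. Given the training sets, $U-\tilde U$ is a sum of $j$ independent centered terms, so the last expression equals $jD_j$. ∎

For the squared loss, draw a sample of size $N=m+2$. Let $H$ be the matrix that maps its labels to its fitted values. Put $Q=\mathrm{Id}-H$ and $\omega=\max_i\|He_i\|^2$.

**Lemma 2.** *For KRR or LSSVM, suppose that $H$ is always symmetric with $0\preceq H\preceq \mathrm{Id}$, and that every $3\times3$ principal submatrix of $Q$ is $\succeq c\,\mathrm{Id}$. Then $\operatorname{var}(\mathrm{CV})\lesssim M^4(1/n+\mathbb E\omega)$.*

*Proof.* Let $r=Qy$, so $\|r\|^2\le NM^2$. Put $w_{ij}=H_{ij}^2$, so $\sum_jw_{ij}\le\omega\le1$.

Fix distinct indices $I=\{i,j,l\}$. Let $T$ omit $j,l$, and let $T'$ omit all three. Let $u$ be the residuals of $h_{T'}$ on $I$, and $u'$ those of $h_T$ on $\{j,l\}$. Adding points labeled by the current predictions does not change a fit. Hence $u=r_I+H_{II}u$, that is, $u=Gr_I$ with $G=Q_{II}^{-1}$. The same formula for $\{j,l\}$, with block inversion, gives

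$$u_j-u'_j=G_{ji}u_i/G_{ii},\qquad u_l-u'_l=G_{li}u_i/G_{ii}.$$

We have $\mathrm{Id}\preceq G\preceq c^{-1}\mathrm{Id}$. The cofactor formula gives $G_{ij}^2\lesssim w_{ij}+w_{il}w_{jl}$, and likewise for the other pairs. With $\sigma=r_i^2+r_j^2+r_l^2$ and $e=w_{il}+w_{jl}$, it follows that

$$u_i^2\lesssim r_i^2+r_j^2+e\sigma,\qquad u_l^2+u_l'^2\lesssim r_l^2+e\sigma .$$

Therefore

$$(u_j-u_j')^2(u_l+u_l')^2\lesssim w_{ij}(r_i^2+r_j^2)r_l^2+(w_{ij}w_{il}+w_{ij}w_{jl}+w_{il}w_{jl})\sigma^2 .\tag{3}$$

With any one index fixed, each product of two $w$'s sums to at most $\omega^2$ over the other two indices. So the right side of (3), summed over all triples, is $\lesssim\omega\|r\|^4\le\omega N^2M^4$.

The points $z_j,z_l$ are independent test points for $T$ and $T'$. By Cauchy–Schwarz, $\mathbb E(R(h_T)-R(h_{T'}))^2$ is at most the expectation of the left side of (3). Exchangeability and Efron–Stein now give

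$$\operatorname{var}R(h_T)\lesssim m\cdot N^{-3}\cdot N^2M^4\,\mathbb E\omega\le M^4\,\mathbb E\omega .$$

Next, $(u_j^2-u_j'^2)^2\lesssim(w_{ij}+w_{il}w_{jl})\sigma^2$. Its sum over triples is $\lesssim N\omega\|r\|^4$, so $D_1\lesssim M^4\mathbb E\omega$.

Finally, $|r_i|\le M(1+\sqrt{N\omega})$. Hence

$$\mathbb E\,\ell(h_T,z)^2\lesssim N^{-1}\,\mathbb E\sum_ir_i^4\lesssim M^4(1+N\mathbb E\omega).$$

Lemma 1 completes the proof. ∎

*Proof (of Theorem 1).* First we pass from $m$ to $N$ points. Fix three disjoint pairs of indices, and consider the three samples obtained by deleting one pair. Any two indices survive together in one of these samples. By (1), the $N\times N$ kernel matrix therefore satisfies

$$\mathbb E\max_i\|\boldsymbol Ke_i\|^2\le3\beta^2.\tag{4}$$

For KRR, $H=\boldsymbol K(\boldsymbol K+\rho\,\mathrm{Id})^{-1}$. Thus $H^2\preceq\boldsymbol K^2/\rho^2$ and $H^2\preceq\boldsymbol K/\rho$, which give $\mathbb E\omega\le\min\{3B^2,\theta\}$. For $|I|=3$,

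$$Q_{II}\succeq\big((Q^{-1})_{II}\big)^{-1}\succeq(1+3\theta)^{-1}\mathrm{Id}.$$

Apply Lemma 2. ∎

## Appendix B: Proof of Theorem 2

*Proof (of Theorem 2).* Let $J=\mathbf 1\mathbf 1^{\mathrm T}/N$ and $\boldsymbol K_c=(\mathrm{Id}-J)\boldsymbol K(\mathrm{Id}-J)$. Eliminating the offset gives

$$H=J+\boldsymbol K_c(\boldsymbol K_c+\rho\,\mathrm{Id})^{-1}.$$

The two summands act on orthogonal subspaces, so $0\preceq H\preceq\mathrm{Id}$. We have $(\boldsymbol K_c)_{ii}\le4\kappa$ and $\|\boldsymbol K_ce_i\|\le2\max_j\|\boldsymbol Ke_j\|$. With (4), this gives $\mathbb E\omega\le1/N+\min\{12B^2,4\theta\}$.

Let $u$ be supported on three indices. Then

$$v:=u^{\mathrm T}Qu=\min_{f,b}\sum_i(u_i-f(x_i)-b)^2+\rho\|f\|^2 .$$

At the minimizer, $|f(x)|\le\sqrt{\theta v}$ and every residual is at most $\sqrt v$ in absolute value. An index with $u_i=0$ shows that $|b|\le(1+\sqrt\theta)\sqrt v$. Hence $\|u\|^2\le12(1+\sqrt\theta)^2v$, and Lemma 2 applies. ∎

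## Appendix C: Proof of Theorem 3

Dividing $K$ and $\rho$ by $\kappa$ leaves the predictors, $\theta$ and $B$ unchanged. So we take $\kappa=1$, $\rho=1/\theta$ and $\beta=B/\theta$. Put

$$|g|=\|f\|+|b|,\qquad\mathcal G=\{g:|b|\le1+\|f\|\},\qquad\Phi_T=F_T(h_T),\qquad W_T(g)=F_T(g)-\Phi_T .$$

Note that $|g(x)|\le|g|$. For weights $w_i\ge0$, (1) gives $\sum_{i,j}w_iw_j|K(x_i,x_j)|\le\hat\beta\|w\|_1\|w\|_2$. Hence

$$\sum_iw_i|f(x_i)|\le\|f\|\big(\hat\beta\,\|w\|_1\|w\|_2\big)^{1/2}.\tag{5}$$

The first lemma controls the offset.

**Lemma 3.** *Let $|T|=m$.*

*(a) $h_T\in\mathcal G$, $\Phi_T\le m$ and $|h_T|\le1+2\sqrt{\theta\Phi_T}$.*

*(b) For $g\in\mathcal G$ put $r=\|f-f_T\|$, $\delta=|b-b_T|$ and $W=W_T(g)$. Then $r^2\le\theta W$ and $|g-h_T|\le4+4\sqrt{\theta W}$. If $\Phi_T>0$, then also*

$$\delta\le2+2W/\Phi_T+2r\hat\beta^{1/2}\Phi_T^{-1/4}.$$

*(c) If $T'$ is $T$ with one point replaced, then $\|f_T-f_{T'}\|\le2\theta$ and $|h_T-h_{T'}|\lesssim1$.*

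*Proof.* (a) Reducing $|b|$ to $1+\|f\|$ does not increase any loss. Also $\rho\|f_T\|^2\le\Phi_T\le F_T(0)=m$.

(b) Strong convexity in $f$ gives $r^2\le\theta W$. The optimality conditions provide $d_i\in[0,1]$, equal to $1$ if $y_ih_T(x_i)<1$ and to $0$ if $y_ih_T(x_i)>1$, such that

$$2\rho f_T=\sum_id_iy_iK(x_i,\cdot),\qquad\sum_id_iy_i=0 .$$

Put $D=\sum_id_i$. Summing $\ell(h_T,z_i)=d_i(1-y_ih_T(x_i))$ gives $D=\Phi_T+\rho\|f_T\|^2\ge\Phi_T$.

By symmetry assume $b\ge b_T$. If $y_i=-1$ and $d_i>0$, then $\ell(g,z_i)\ge\delta-|(f-f_T)(x_i)|$. Therefore

$$\Phi_T+W\ge\frac{D\delta}2-\sum_{y_i=-1}d_i|(f-f_T)(x_i)| .$$

By (5), the last sum is at most $r\hat\beta^{1/2}D^{3/4}$. This proves the bound on $\delta$.

The sum is also at most $Dr/2$. So if $e=\delta-r-2$ is positive, then $W\ge\Phi_Te/2$. Since $g,h_T\in\mathcal G$, we have $e\le2\|f_T\|\le2\sqrt{\theta\Phi_T}$. Hence $e^3\le8\theta W$, and

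$$r+\delta\le2r+2+2(\theta W)^{1/3}\le4+4\sqrt{\theta W}.$$

(c) The loss is 1-Lipschitz, so $W_T(h_{T'})+W_{T'}(h_T)\le2|h_T-h_{T'}|$. With (b), this gives $|h_T-h_{T'}|\lesssim1$. For $g=h_{T'}$ it also gives $r^2\le\theta(r+\delta)$, so $r\le2\theta$ when $\delta\le r$.

If $\delta>r$, all predictions move strictly in the same direction. By monotonicity of subgradients, the numbers $y_i(d_i-d_i')$ at the common points then have one sign. The two constraints $\sum d_iy_i=0$ bound the absolute value of their sum by $2$. Thus $2\rho r\le2+2$. ∎

The next lemma is the standard consequence of symmetrization, contraction and the bounded differences inequality [2].

**Lemma 4.** *Let $z_1,\dots,z_\nu$ be i.i.d., let $a>0$, and let $\psi(u,z)$ be 1-Lipschitz in $u$ with $|\psi(0,z)|\le a$. For every fixed $p<\infty$,*

$$\Big\|\sup_{|g|\le a}\Big|\sum_{i\le\nu}\big(\psi(g(x_i),z_i)-\mathbb E\psi(g(x),z)\big)\Big|\Big\|_{L^p}\lesssim a\sqrt\nu .$$

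**Lemma 5.** *We have $\|R(h_T)\|_{L^p}\lesssim1$ and $\operatorname{var}R(h_T)\lesssim\theta+1/m$.*

*Proof.* Let $V$ be the supremum of $|(P-P_T)\ell(g)|$ over the ball $|g|\le1+2\sqrt{\theta m}$. Lemma 4 gives $\|V\|_{L^p}\lesssim\sqrt\theta+m^{-1/2}$. The first claim follows from $R(h_T)\le1+V$.

The value of $R(g)+\rho\|f\|^2/m$ at $h_T$ is within $2V$ of its infimum over the ball. By Lemma 3, replacing one point changes $\rho\|f_T\|^2/m$ by at most $4\sqrt{\theta/m}$. So this term has variance $\lesssim\theta$, and the second claim follows. ∎

We now bound the interaction between folds.

**Lemma 6.** *With resampling, $D_s\lesssim\sqrt s\,(\theta+m^{-1/2})$.*

*Proof.* Let $\gamma=\mathbb E(P-P_T)\ell(h_T)$. If $T'$ is $T$ with $j$ points resampled, symmetry gives

$$\mathbb EW_T(h_{T'})=\mathbb E\big[F_T(h_{T'})-F_{T'}(h_{T'})\big]=j\gamma.\tag{6}$$

*Step 1: $\gamma\lesssim\theta+m^{-1/2}$.* Take $T'$ independent of $T$, so that $\gamma=\mathbb E(P-P_T)(\ell(h_T)-\ell(h_{T'}))$. For $a>0$ and $i\ge0$, let $X_i$ be the supremum of $(P-P_T)(\ell(g)-\ell(h_{T'}))$ over $|g-h_{T'}|\le2^ia$. Splitting according to the dyadic size of $|h_T-h_{T'}|$ gives

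$$\gamma\le\frac{\mathbb E|h_T-h_{T'}|^2}{a\sqrt m}+\mathbb EX_0+\sum_{i\ge1}\mathbb E\Big(X_i-\frac{4^{i-1}a}{\sqrt m}\Big)_+\le\frac{32(1+\theta m\gamma)}{a\sqrt m}+\frac{Ca}{\sqrt m}.$$

The second inequality uses Lemma 3(b), (6), the bound $(X-u)_+\le X^4/u^3$, and Lemma 4. Now choose $a=1+64\theta\sqrt m$.

*Step 2.* Let $T_0,T_1,T_2$ share $m-s$ points and have independent last blocks of size $s$. Put

$$g_i=h_{T_i},\qquad X=\ell(g_1,z)-\ell(g_2,z),\qquad v=\operatorname{var}_zX,\qquad\Delta=|g_1-g_2| .$$

Then $D_s=\mathbb Ev$. By (6),

$$\mathbb E|F_{T_0}(g_1)-F_{T_0}(g_2)|\le2s\gamma .$$

Given $T_1,T_2$, this difference is a constant plus a sum $\Sigma$ of $s$ independent centered copies of $X$. Its conditional absolute mean is at least $\frac12\mathbb E|\Sigma|$.

If $\Delta\le8$, then $v\le64$, and conditionally $\mathbb E\Sigma^2=sv$ and $\mathbb E\Sigma^4\lesssim(sv)^2+sv$. Hölder's inequality gives $\mathbb E|\Sigma|\gtrsim sv/\sqrt{1+sv}\gtrsim\sqrt s\,v$. Thus $\mathbb E[v;\Delta\le8]\lesssim\sqrt s\,\gamma$.

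If $\Delta>8$, Lemma 3(b) gives $\Delta\le8\sqrt{\theta W_{T_1}(g_2)}$. Also $v\le\Delta(R(g_1)+R(g_2))$. By Cauchy–Schwarz, (6) and Lemma 5, $\mathbb E[v;\Delta>8]\lesssim\sqrt{\theta s\gamma}$. Step 1 finishes the proof. ∎

The next lemma bounds an empirical process on a ball whose center is the random solution $h_T$. For $a\ge0$ define

$$\chi_a(g,z)=\max\{1-yg(x),-a\},\qquad\Gamma_a(g)=(P-P_T)\chi_a(g),$$

$$\Omega_a=\sup_{|g-h_T|\le a}|\Gamma_a(g)-\Gamma_0(h_T)| .$$

Note that $\chi_0=\ell$ and $0\le\ell-\chi_a\le a$.

**Lemma 7.** *If $a>0$ is a constant or a measurable function of $h_T$, then $\|\Omega_a/a\|_{L^p}\lesssim m^{-1/2}$.*

*Proof.* Call $z$ inactive for $g$ if $yg(x)>1$, and active otherwise. Write $h=h_T$. Let $I$ be the inactive region of $h$, let $q=P(I)$, and let $\nu$ be the number of points of $T$ in $I$.

*Step 1: the inactive points are conditionally i.i.d.* Let $A\subset T$, and suppose all points of $T\setminus A$ are inactive for $g$. Then $F_T=F_A$ near $g$. By convexity, being the minimizer of least $|b|$ is a local property. So $g=h_T$ if and only if $g=h_A$.

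Consequently, $A$ is the active part of $T$ if and only if all points of $A$ are active for $h_A$ and all other points are inactive for $h_A$. Given the indices and values of the active points, $h$ is therefore fixed, and the other $\nu$ points are i.i.d. from $P(\cdot\mid I)$.

*Step 2: $\|\nu-mq\|_{L^p}\lesssim\sqrt m$.* By Step 1, for every sample size $N$,

$$\sum_{l=0}^N\binom Nl\int q(A)^{N-l}\,dP^l(A)=1 .$$

The integral is over the $l$-tuples $A$ all of whose points are active for $h_A$, and $q(A)$ is the mass of the inactive region of $h_A$. Put $j=\lceil\sqrt m\rceil$. Comparing $N=m+j$ and $N=m-j$ with $N=m$ gives

$$\mathbb E\prod_{i=1}^j\frac{(m+i)q}{\nu+i}\le1,\qquad\mathbb E\Big[\mathbf 1_{\{\nu\ge j\}}\prod_{i=0}^{j-1}\frac{\nu-i}{(m-i)q}\Big]\le1 .$$

If $mq-\nu\ge j+u$, every factor in the first product is at least $e^{u/m}$. If $\nu-mq\ge j+u$, the same holds for the second product. Hence $\mathbb P(|\nu-mq|\ge j+u)\le2e^{-u/\sqrt m}$ for $u\ge0$.

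*Step 3.* For $|g-h|\le a$, write

$$\chi_a(g,z)-\chi_0(h,z)=-y(g-h)(x)+\psi_g(z),$$

$$\psi_g(z)=(yg(x)-1-a)_+-(yh(x)-1)_+ .$$

The linear part contributes at most $a\sup_{|g'|\le1}|(P-P_T)yg'(x)|$ to $\Omega_a$, and Lemma 4 bounds this.

The function $\psi_g$ vanishes outside $I$, because $yg(x)\le yh(x)+a$. It is bounded by $2a$ in absolute value. Therefore

$$m(P_T-P)\psi_g=\sum_{z_i\in I}\big(\psi_g(z_i)-P(\psi_g\mid I)\big)+(\nu-mq)P(\psi_g\mid I),$$

with both terms zero if $q=0$. As a function of $(g-h)(x)$, $\psi_g$ is 1-Lipschitz, and $|\psi_h|\le a$. By Step 1, Lemma 4 applies conditionally to the first term. Step 2 bounds the second. ∎

**Lemma 8.** *If $\theta\ge m^{-1/2}$ and $B\ge1$, then $\operatorname{var}R(h_T)\lesssim\min\{\sqrt{B/m},(\theta/m)^{1/3}\}$.*

*Proof.* We approximate the risk by a difference quotient of optimal values, and apply Efron–Stein to that quotient. Set

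$$B'=\min\{B,\theta^{2/3}m^{1/3}\},\quad\varepsilon=(B'/m)^{1/4},\quad L=\varepsilon\sqrt{\theta m},\quad t=\varepsilon m,\quad E_0=t\varepsilon=\rho L^2 .$$

The claim is $\operatorname{var}R(h_T)\lesssim\varepsilon^2$. We have $B',L,E_0\ge1$, $\varepsilon\lesssim1$ and $(\varepsilon L)^2=\theta B'$.

Write $h=h_T$, $\Phi=\Phi_T$ and $a_h=1+|h|$. Define

$$Z=1+\frac{\sqrt m\,\Omega_{a_h}}{a_h}+\frac1\varepsilon\sum_{i\ge0}2^{-3i/2}\,\Omega_{2^iL}.$$

Since $L/\sqrt m\lesssim\varepsilon$, Lemma 7 gives $\|Z\|_{L^p}\lesssim1$ for every fixed $p$. By definition,

$$t\,\Omega_{uL}\le E_0Zu^{3/2}\qquad(u=1,2,4,\dots).\tag{7}$$

For $a\in\mathcal A=\{0,L,2L,4L,\dots\}$ put

$$\Psi_T(g,a)=F_T(g)+t\big[P_T\ell(g)+\Gamma_a(g)\big]-\frac{\rho a^2}{512},$$

$$Y_T=\frac1t\Big(\inf_{g\in\mathcal G}\max_{a\in\mathcal A}\Psi_T(g,a)-\Phi_T\Big).$$

The maximum exists because $\Gamma_a(g)$ is bounded in $a$.

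*Step 1: $Y_T$ approximates $R(h)$.* We have $P_T\ell(h)+\Gamma_0(h)=R(h)$. So (7) gives

$$\max_a\Psi_T(h,a)\le\Phi+tR(h)+CE_0Z^4 .$$

Now let $g\in\mathcal G$ and $W=W_T(g)$. By Lemma 3, $\rho(\|f\|^2-\|f_T\|^2)\le W+2\sqrt{mW}$. Since $tP_T\ell(g)=\varepsilon(F_T(g)-\rho\|f\|^2)$,

$$F_T(g)+tP_T\ell(g)-\Phi-tP_T\ell(h)\ge W-2\sqrt{E_0W}\ge\tfrac34W-4E_0 .$$

Let $u\ge1$ be the least power of two with $uL\ge|g-h|$. Lemma 3(b) gives $u\le8+8\sqrt{W/E_0}$, so $W/2\ge E_0(u^2/256-1/2)$. With (7),

$$\Psi_T(g,uL)-\Phi-tR(h)\ge\frac W4+E_0\Big(\frac{u^2}{512}-Zu^{3/2}-5\Big)\ge\frac W4-CE_0Z^4 .$$

Together these bounds prove

$$|Y_T-R(h)|\lesssim\varepsilon Z^4.\tag{8}$$

From now on $g$ attains the infimum in $Y_T$ to within $1$. It can be chosen measurably from a countable dense subset of $\mathcal G$. The same bounds, with Lemma 3(b) and $\Psi_T(g,0)\ge\Phi+tR(g)$, give

$$W\lesssim E_0Z^4,\qquad|g-h|\lesssim LZ^2,\qquad R(g)\le R(h)+C\varepsilon Z^4.\tag{9}$$

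*Step 2: resampling one point.* Let $T'$ be $T$ with $z_j$ replaced by an independent $z'$, and let $Z'$ be the value of $Z$ for $T'$. Let $a^*$ maximize $\Psi_{T'}(g,\cdot)$.

Let $a_0$ be the least positive element of $\mathcal A$ with $a_0\ge|g-h_{T'}|$. By (9) and Lemma 3(c), $a_0\lesssim LZ^2$. If $a^*>a_0$, then $a^*\ge2a_0$. In that case $\Psi_{T'}(g,a^*)\ge\Psi_{T'}(g,a_0)$ and (7) give $(a^*/L)^2\lesssim Z'(a^*/L)^{3/2}$. So in all cases $a^*\lesssim L(Z^2+Z'^2)$.

The sample enters $\Psi_T$ only through $F_T(g)+\varepsilon\sum_{z\in T}(\ell-\chi_a)(g,z)$. Passing from $T$ to $T'$ therefore increases the inf-max value by at most

$$1+\Psi_{T'}(g,a^*)-\Psi_T(g,a^*)\le1+\ell(g,z')-\ell(g,z_j)+\varepsilon a^* .$$

On the other hand, by Lemma 3(c),

$$\Phi_{T'}-\Phi_T\ge\ell(h_{T'},z')-\ell(h_{T'},z_j)\ge\ell(h,z')-\ell(h,z_j)-C .$$

Put $\phi(z)=(\ell(g,z)-\ell(h,z))_+$ and $w_j=(\ell(h,z_j)-\ell(g,z_j))_+$. Then

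$$t(Y_{T'}-Y_T)\le C+\phi(z')+w_j+\varepsilon a^* .$$

Efron–Stein gives

$$\operatorname{var}Y_T\lesssim\frac1{\varepsilon^2m}\Big(B'+\mathbb E\,P\phi^2+\frac1m\mathbb E\|w\|_2^2\Big).\tag{10}$$

Since $B'=\varepsilon^4m$, it remains to bound the last two terms by $CB'$.

*Step 3: first moments and the offset.* Let $\mu=\max\{\Phi/m,\varepsilon^2\}\lesssim1$. Taking the zero predictor in the supremum that defines $\Omega_{a_h}$ gives $|\Gamma_0(h)|\le Za_h/\sqrt m$. Lemma 3(a) then gives $R(h)\lesssim Z\sqrt\mu$. By (9),

$$P\phi\le R(g)\lesssim Z^4\sqrt\mu,\qquad\|w\|_1\le\Phi\lesssim m\sqrt\mu,\qquad\phi,w_j\lesssim LZ^2.\tag{11}$$

If $B'<B$, then $L=B'$, and (11) already gives the required bounds.

Assume now that $B'=B$. Then $L^4\beta^2/m=B^3$ and $L^2\beta/m=\varepsilon^2B$. Put $\eta=1+\hat\beta/\beta$, so $\mathbb E\eta^2\le4$. Let $r,\delta$ be as in Lemma 3(b).

If $\Phi\le E_0$, then $\delta\sqrt\mu\lesssim Z^2\varepsilon L$. Otherwise, Lemma 3(b) and (9) give $\delta\lesssim Z^4+Z^2L\hat\beta^{1/2}(m\mu)^{-1/4}$. In both cases

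$$\delta\sqrt\mu\lesssim Z^4\eta B.\tag{12}$$

*Step 4: the training points.* We have $w_j\le|(f-f_T)(x_j)|+\delta$. By (5),

$$\|w\|_2^2\le r\big(\hat\beta\|w\|_1\|w\|_2\big)^{1/2}+\delta\|w\|_1 .$$

Solving this inequality, and using (9), (11) and (12),

$$\frac{\|w\|_2^2}{m}\lesssim\Big(\frac{r^4\hat\beta^2}{m}\Big)^{1/3}+\delta\sqrt\mu\lesssim Z^4\eta B .$$

*Step 5: the test point.* Let $\pi(x)=(\mathbb E_{x'}K(x,x')^2)^{1/2}$, $m'=\lfloor m/2\rfloor$ and $\tau=2\beta/\sqrt m$. By (1) and Jensen's inequality over the last $m-m'$ points,

$$\mathbb E\max_{i\le m'}\pi(x_i)^2\le2\beta^2/m .$$

So $\max_{i\le m'}\pi(x_i)\le\tau$ with probability at least $1/2$. Restricting the expectation to the event that exactly one $\pi(x_i)$ exceeds $\tau$ gives

$$\frac{m'}2P\big(\pi^2\mathbf 1_{\{\pi>\tau\}}\big)\le\frac{2\beta^2}m .$$

Hence $P(\phi\pi)\lesssim(\beta/\sqrt m)P\phi+(\beta/m)(P\phi^2)^{1/2}$. The argument for (5), with integrals in place of sums, gives

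$$P\phi^2\le r\big(P(\phi\pi)\,(P\phi^2)^{1/2}\big)^{1/2}+\delta P\phi .$$

Consequently

$$P\phi^2\lesssim\Big(\frac{r^4\beta^2(P\phi)^2}{m}\Big)^{1/3}+\frac{r^2\beta}{m}+\delta P\phi\lesssim Z^8\eta B .$$

By Cauchy–Schwarz, $\mathbb EZ^8\eta\lesssim1$. Thus (10) gives $\operatorname{var}Y_T\lesssim\varepsilon^2$, and (8) completes the proof. ∎

*Proof (of Theorem 3).* Let $v=\min\{\theta,\sqrt{B/m},(\theta/m)^{1/3}\}$. If $\theta\le m^{-1/2}$, then $v=\theta$ and we use Lemma 5. Otherwise we use Lemma 8. In both cases $\operatorname{var}R(h_T)\lesssim1/n+v$.

By Lemmas 3(a) and 5,

$$\frac1n\mathbb E\,\ell(h_T,z)^2\lesssim\frac{1+\sqrt{\theta m}}n\,\mathbb ER(h_T)\lesssim\frac1n+\sqrt{\frac\theta n}\lesssim\frac1n+v .$$

By Lemma 6, $D_s/s\lesssim\theta\sqrt{k/n}+\sqrt k/n$. Substitute these three bounds into Lemma 1. ∎

## Appendix D: Proof of Theorem 4

Let $P_u$ be a smooth family of laws on a finite set, with Fisher information $\mathcal I(u)$. Put $\bar R(u)=\mathbb E_u\mathrm{CV}=\mathbb E_uR(h_T)$. Integrating the Cramér–Rao inequality gives

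$$|\bar R(u_1)-\bar R(u_0)|\le\sup_u\sqrt{\operatorname{var}_u(\mathrm{CV})}\int_{u_0}^{u_1}\sqrt{n\,\mathcal I(u)}\,du.\tag{13}$$

It suffices to attain each summand of Theorem 4 separately.

**Squared loss: the term $1/n$.** By scaling, take $M=1$. Let $K=0$. For KRR, labels uniform on $\{0,1\}$ give variance $1/(4n)$.

For LSSVM, take labels $\pm1$ with $P(y=1)=p\in[0,1/2]$. Then $\bar R(0)=0$ and $\bar R(1/2)\ge1$, while the integral in (13) is $O(\sqrt n)$.

**Squared loss: the term $\min\{B^2,\theta\}$.** Let $\theta'=\min\{\theta,B^2/4,c_0\}$ and $\Lambda^2=\theta'm$, where $c_0\le1/2$ is a small absolute constant. We may assume $\Lambda^2\ge1/c_0$, since otherwise the term $1/n$ dominates.

Take $K(x,x')=\lambda xx'$ on $\{\pm1,\pm\Lambda\}$, and let $y$ be a uniform sign. Set $x=y$ with probability $1-p$, and $x=-\Lambda y$ with probability $p$, where $0\le p\le\Lambda^{-2}$. Then $K(x,x)\le\kappa$. By (1),

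$$\mathbb E\hat\beta^2\le2\lambda^2\Lambda^2\cdot2m=4\rho^2\theta'\le\beta^2 .$$

The fitted predictor $ux+b$ minimizes $P_T(y-ux-b)^2+u^2$, with $b=0$ for KRR. Its risk is

$$(1-p)(1-u)^2+p(1+u\Lambda)^2+b^2 .$$

Consider any sequence along which $\theta'\to0$ and $\Lambda\to\infty$.

- At $p=0$, $(u,b)\to(1/2,0)$ in probability and the risk is bounded. So $\bar R(0)\to1/4$.
- At $p=\Lambda^{-2}$, we have $mp\to\infty$. The sample means of $x^2,xy,x,y$ tend in probability to $2,1,0,0$. So $(u,b)\to(1/3,0)$, and Fatou's lemma gives $\liminf\bar R(\Lambda^{-2})\ge5/9$.

Hence the two expected risks differ by at least $1/4$ if $c_0$ is small enough. The integral in (13) is at most $2\sqrt{2n}/\Lambda\le4/\sqrt{\theta'}$. Thus $\mathcal V\gtrsim\theta'\gtrsim\min\{B^2,\theta\}$.

**SVM: the term $\sqrt k/n$.** This is the majority example of [12]. We include the calculation because our tie rule differs.

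Take $K=0$ and uniform labels. Then $b_T$ is the sign of the label sum, with $\operatorname{sign}0=0$. If $\sigma_a$ is the label sum in fold $a$, then

$$\mathrm{CV}=1-\frac1n\sum_a\sigma_a\operatorname{sign}\Big(\sum_{a'\ne a}\sigma_{a'}\Big).$$

The summands are centered. Any two have covariance $\mathbb E\varphi(\tau)^2$, where $\tau=\sum_{a\ge3}\sigma_a$ and

$$\varphi(u)=\mathbb E\,\sigma_1\operatorname{sign}(u+\sigma_1)\ge\tfrac12\mathbb E\,|\sigma_1|\mathbf 1_{\{|\sigma_1|\ge|u|\}} .$$

Since $\mathbb E|\sigma_1|\ge\sqrt{s/3}$, we have $\varphi(\tau)\gtrsim\sqrt s$ whenever $|\tau|\le\max\{1,\sqrt s/2\}$. By the central binomial estimates, this event has probability $\gtrsim k^{-1/2}$. Therefore $\operatorname{var}(\mathrm{CV})\gtrsim k^{3/2}s/n^2=\sqrt k/n$.

**SVM: the remaining term.** For a small absolute constant $c_0$, put

$$v=\min\Big\{\theta,\sqrt{\frac Bm},\Big(\frac\theta m\Big)^{1/3},c_0\Big\},\qquad p=\min\Big\{\frac14,\frac1{mv^2}\Big\},\qquad\Lambda^2=\frac{c_0vm}p .$$

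We may assume $v\ge4/(c_0m)$, since otherwise the previous term dominates. Direct substitution, using $B\ge1$, gives

$$p\Lambda\ge1,\qquad\Lambda^2\le4c_0\theta m,\qquad\Lambda^2\sqrt{p/m}\le2c_0B,\qquad\Lambda^2p^{3/2}\le c_0\sqrt m.\tag{14}$$

Let $\Delta=1/(8p\Lambda)\le1/8$ and $\delta\in[0,\Delta]$. Take $K(x,x')=\lambda\langle x,x'\rangle$ and $x=y\xi$. Here $y$ is a uniform sign, and $\xi\in\mathbb R^2$ is independent of $y$ with the following law.

| $\xi$ | probability |
|---|---|
| $(4,0)$ | $1/2$ |
| $(0,\,1/(1-2p))$ | $1/2-p$ |
| $(-1/p,0)\pm\Lambda(-1,1)$ | $p/2\pm\delta/\Lambda$ |

We have $\|\xi\|\le3\Lambda$ and $\mathbb E\|\xi\|^2\lesssim p\Lambda^2$. So $K(x,x)\le9\lambda\Lambda^2$, and by (1), $\mathbb E\hat\beta^2\lesssim\lambda^2mp\Lambda^4$. By (14), the pair $(K,P)$ is admissible when $c_0$ is small.

*The population solution.* For the predictor $\langle u,x\rangle+b$, the population objective is $J(u,b)=R(u,b)+\|u\|^2$. Consider $u^*=(1/4,1/4+\delta)$ and $b=0$. The first row of the table has margin exactly $1$, and the other rows have margin below $1$. The optimality conditions hold with multiplier $3/4+\delta\in[3/4,7/8]$ on the first row. This row occurs with both labels, so

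$$J(u,b)-J(u^*,0)\ge\|u-u^*\|^2+\frac{|b|}{16}.\tag{15}$$

A direct calculation gives

$$R(u^*,0)=\frac58-\frac\delta2-2\delta^2.\tag{16}$$

*The empirical solution.* Put $\sigma^2=\Lambda^2p/m=c_0v$. Let $\zeta'$ be the sum, over the eight atoms, of the absolute differences between empirical and true probabilities. Let $\zeta$ be the same sum weighted by $\|\xi\|$. Then $\mathbb E\zeta^2\lesssim\sigma^2$ and $\mathbb E\zeta'^2\lesssim1/m$.

The empirical solution satisfies $\|\hat u\|\le1$ and $|\hat b|\le4\Lambda$. By empirical optimality and (15), its excess $e=J(\hat u,\hat b)-J(u^*,0)$ satisfies

$$e\le\zeta\|\hat u-u^*\|+\zeta'|\hat b|\le\big(\zeta+8\sqrt\Lambda\,\zeta'\big)\sqrt e .$$

Hence $\mathbb Ee\lesssim\sigma^2+\Lambda/m\lesssim\sigma^2$. Since $|R(\hat u,\hat b)-R(u^*,0)|\le e+2\sqrt e$, we obtain

$$|\bar R(\delta)-R(u^*,0)|\le C_1\sigma$$

with an absolute constant $C_1$ that does not depend on $c_0$.

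By (14), $\sigma\le8c_0\Delta$. For small $c_0$, (16) therefore gives $\bar R(0)-\bar R(\Delta)\ge\Delta/4$. The Fisher information in $\delta$ is $O(1/(p\Lambda^2))$, so the integral in (13) is $O(\Delta/\sigma)$. Thus $\mathcal V\gtrsim\sigma^2\gtrsim v$. ∎
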